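# Γ-Robust Linear Complementarity Problems over Additive Matrix Classes: A Complexity Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krebs and Schmidt derived convex counterparts of monotone Γ-robust linear complementarity problems (LCPs) and left the non-monotone case open. We settle it for additive classes of matrices. These classes have nonnegative diagonals, contain all nonnegative diagonal matrices, and are closed under principal submatrices, relabeling with zero padding, and nonnegative combinations. The variables may be of finitely many types, such as prices and quantities. Assume $\mathsf P\neq\mathsf{NP}$. For box uncertainty in the LCP vector, the worst-case gap can be minimized in polynomial time exactly if the class consists of a monotone part that acts, without feedback, on a Z-matrix part. It can be approximated within a constant exactly if this holds after weighting the rows by type. For classes with one type, we also classify uncertainty in the matrix. Entrywise uncertainty is polynomial for Z-matrices and has approximation threshold 2 for every other monotone class. Factor uncertainty is tractable only for monotone classes. In all remaining one-type cases, approximation is NP-hard even within a factor that is exponential in a power of the input size.

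## 1. Introduction

The data of an equilibrium model are rarely known exactly. One therefore looks for points that remain close to an equilibrium for all plausible data. We study this task for the linear complementarity problem LCP$(q,M)$, which asks for $x\ge 0$ with $Mx+q\ge0$ and $x^\top(Mx+q)=0$; see [7]. If the data depend on a parameter $u\in\mathcal U$, the robust counterpart is

$$
\rho^*:=\inf_{x\in\mathcal X}\ \bar g(x),\qquad \bar g(x):=\max_{u\in\mathcal U}\ x^\top\big(M(u)x+q(u)\big), \tag{1}
$$

where $\mathcal X:=\{x\ge0: M(u)x+q(u)\ge0 \text{ for all } u\in\mathcal U\}$. Points of $\mathcal X$ with $\bar g(x)\le\rho$ are the $\rho$-robust solutions of Wu, Han, and Zhu [23].

Xie and Shanbhag [24] obtained convex reformulations of (1) for monotone matrices, i.e., matrices with $x^\top Mx\ge0$ for all $x$. They also found special uncertainty sets with non-monotone realizations for which (1) stays convex, and otherwise used global optimization. Krebs and Schmidt [18] introduced the Γ-robust version, in which only a bounded number of parameters deviate [4]. Ellipsoidal and adjustable variants followed [17, 5]. The tractability results of [18] require monotonicity, and the non-monotone case is posed there as an open question. For entrywise uncertainty in $M$, only a nonconvex counterpart is given.

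The nominal LCP is NP-complete [6], so the question is which structural assumptions can replace monotonicity. The nominal theory offers many candidates, among them Z-matrices, diagonal dominance, and a bounded handicap [7, 15, 10]. We know of no result that determines which assumptions survive robustification.

Our contribution is such a result for additive classes. Closure under sums is natural here: uncertain matrices are modeled as sums $\bar M+\sum_\ell u_\ell M^\ell$, and network models are sums of local interactions. For uncertain $q$, we identify a polynomial case that contains both monotone matrices and Z-matrices, and we prove that it is the only one. We also characterize constant-factor approximability (Theorem 2.2). For one type of variable, we classify both models of uncertain $M$ as well (Theorem 2.3).

The form of these statements follows the classification theorems for constraint satisfaction [20, 14]. The algorithms combine convex optimization with the least-element argument of Cottle and Veinott [8]. The lower bounds rest on two constructions. First, averaging over scales amplifies any violation of monotonicity. Second, uncertainty enforces linear side constraints at almost no cost. The latter construction uses couplings of rapidly decreasing weight, a device that also appears in [11].

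Section 2 states the results and gives examples. Section 3 develops the lower-bound technique. Sections 4, 5, and 6 treat uncertainty in $q$, in $M$, and in both. Section 7 concludes.

## 2. Setting, Results, and Motivating Examples

All input data are rational and encoded in binary. We write $v^\pm:=\max\{\pm v,0\}$ and $\mathbb 1$ for the all-ones vector. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm. A Z-matrix has nonpositive off-diagonal entries.

### 2.1. Models and Classes

We consider Problems (10), (21), and (24) of [18]. All budgets are positive integers.

- **(Q)** $M$ is certain and $q(u)=\bar q+u$, where $|u_i|\le\bar u_i$ and at most $\Gamma$ of the $u_i$ are nonzero.
- **(E)** $q$ is certain and $M(u)=\bar M+(u_{ij})$, where $|u_{ij}|\le\bar u_{ij}$ and at most $\Gamma_i$ entries deviate in row $i$.
- **(F)** $q$ is certain and $M(u)=\bar M+\sum_\ell u_\ell M^\ell$, where $0\le u_\ell\le\bar u_\ell$ and at most $\Gamma$ of the $u_\ell$ are nonzero.

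In each model, $\mathcal X$ has a lifted linear description of polynomial size [4, 18]. We only consider instances with $\mathcal X\ne\emptyset$. An *$\alpha$-approximation* returns $x\in\mathcal X$ with $\bar g(x)\le\alpha\rho^*+\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.

Fix a finite set $\mathcal T$ of *types*, and let every index of a square matrix carry a type. To *place* a matrix means to map its indices injectively, preserving types, into another index set and to fill the remaining entries with zeros.

**Definition 2.1.** A set $\mathcal C$ of typed rational square matrices is an *additive class* if

1. it is closed under principal submatrices and placement;
2. it is closed under nonnegative rational combinations of matrices on the same index set;
3. all diagonal entries in $\mathcal C$ are nonnegative, and $\mathcal C$ contains every nonnegative diagonal matrix.

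A model is *over $\mathcal C$* if $M$, respectively $\bar M$ and all $M^\ell$, belong to $\mathcal C$. We call $\mathcal C$ monotone, or a Z-class, if all its members are monotone, or Z-matrices.

For $\sigma\in\{\pm1\}$, draw an arc $s\xrightarrow{\sigma}s'$ if some member of $\mathcal C$ has an off-diagonal entry of sign $\sigma$ in a column of type $s$ and a row of type $s'$. Loops are allowed. A type is *upstream* if a directed path, possibly of length zero, leads from it to the tail of a positive arc. All other types are *downstream*. Arcs that leave a downstream type are negative and end in downstream types. Listing the upstream indices first, every $M\in\mathcal C$ therefore has the form

$$
M=\begin{bmatrix}M_{11}&0\\ M_{21}&M_{22}\end{bmatrix}\quad\text{with a Z-matrix } M_{22}. \tag{2}
$$

For a vector $d$ indexed by types, $D_d$ is the diagonal matrix that assigns to each index the weight of its type.

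### 2.2. Main Results

**Theorem 2.2.** *Consider model (Q) over an additive class $\mathcal C$.*

1. *If $M_{11}$ is monotone for all $M\in\mathcal C$, then (1) can be solved exactly in polynomial time.*
2. *Suppose this fails, but there is a $d>0$ such that $D_dM_{11}$ is monotone for all $M\in\mathcal C$. Then (1) has an $\alpha$-approximation for some constant $\alpha$, and it is NP-hard to approximate within some constant larger than 1.*
3. *If there is no such $d$, then (1) is NP-hard to approximate within every constant.*

**Theorem 2.3.** *For an additive class $\mathcal C$ with one type, the complexity of (1) is as follows.*

| $\mathcal C$ | (Q) | (E) | (F) |
|---|---|---|---|
| monotone Z-class | exact | exact | convex |
| monotone, not a Z-class | exact | 2 | convex |
| Z-class, not monotone | exact | exact | hard |
| neither | hard | hard | hard |

*The entries have the following meaning.*

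- *Exact: (1) can be solved in polynomial time.*
- *Convex: (1) has a convex quadratically constrained reformulation of polynomial size.*
- *2: there is a 2-approximation, and every smaller constant is NP-hard.*
- *Hard: for some $\gamma>0$, approximating instances $I$ of encoding length $\langle I\rangle$ within $2^{\langle I\rangle^\gamma}$ is NP-hard.*

The entries "convex" and the monotone case of (Q) are due to [18]. All lower bounds hold for every choice of the budgets. They need only one uncertain entry per row in (E) and only two factors in (F).

### 2.3. Examples

**Market equilibria.** Consider a variant of the market in [18, Section 2.1] with activity levels $y$, prices $p$, demand $b-Np$, and a tax rate $\tau\in[0,1)$:

$$
0\le y\perp c-(1-\tau)B^\top p\ge0,\qquad 0\le p\perp By+Np-b\ge0 .
$$

Take the smallest additive class with the types "activity" and "price" that contains these matrices for all $B$ and all monotone $N$. Both types are upstream, and Theorem 2.2 gives the following.

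- For $\tau=0$, case 1 applies. It still applies if we add a third sector with a Z-matrix that reacts arbitrarily to $y$ and $p$ but does not act back. The full matrix then need not be monotone or a Z-matrix.
- For a fixed $\tau>0$, case 2 applies, with weight $1/(1-\tau)$ on the activities.
- Case 3 applies if each activity–good pair may be taxed at either of two different rates. It also applies if a single non-monotone demand matrix with nonnegative diagonal is admitted.

**Weak interaction.** The matrices with $M_{ii}\ge2\sum_{j\ne i}|M_{ij}|$ form an additive class with one type. After zero rows are removed, the nominal LCP is solved by iterating $x\mapsto(x-\operatorname{diag}(M)^{-1}(Mx+q))^+$, which is a contraction with factor $1/2$. The class contains $\left[\begin{smallmatrix}2&1\\0&0\end{smallmatrix}\right]$, which is neither monotone nor a Z-matrix. Hence all three robust models are hard.

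## 3. Constructions for Non-Monotone Matrices

### 3.1. Amplification

For a matrix $G$ and a vector $z$, let

$$p_\pm:=\sum_j\big(z_j(Gz)_j\big)^\pm .$$

We call $(G,z)$ *balanced* if $z$ has no zero entry and the indices with $z_j>0$ contribute exactly half of $p_+$.

**Lemma 3.1.** *Let $\mathcal C$ be an additive class.*

*(a) Let $C\ge1$, and suppose that no $d\in[1,C]^{\mathcal T}$ makes $D_dM$ monotone for all $M\in\mathcal C$. Then there is a rational balanced pair with $G\in\mathcal C$ and $p_->Cp_+$.*

*(b) Let $\mathcal C$ have one type and be non-monotone. In time polynomial in $\log(1/\varepsilon)$, one can compute a balanced pair with $G\in\mathcal C$ and $p_+\le\varepsilon$, and an index $o$ with $z_o=1$ and $(Gz)_o\le-1$. For a Z-class, one can also ensure that $G_{ij}=0$ whenever $z_iz_j<0$.*

*Proof.* For $A\in\mathcal C$ and a real vector $\zeta$, put $a_i:=\zeta_i(A\zeta)_i$. Let $a\in\mathbb R^{\mathcal T}$ collect the sums $a_s$ of the $a_i$ over the indices of each type $s$. These vectors $a$ form a convex cone, because we may scale $\zeta$ and take direct sums. In (a), the minimax theorem thus gives a pair $(A,\zeta)$ with

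$$
\max_{d\in[1,C]^{\mathcal T}}d^\top a=C\sum_s a_s^+-\sum_s a_s^-<0. \tag{3}
$$

In (b), we have (3) with $C=1$.

Condition (3) is open and invariant under scaling of $\zeta$. Hence we may assume $\zeta_i=\sigma_i\theta^{k_i}$ with signs $\sigma_i$, a rational $\theta>1$, and distinct integers $k_i\in\{0,\dots,K\}$. For a Z-class with one type, we may take all $\sigma_i=1$, since $|\zeta|^\top A|\zeta|\le\zeta^\top A\zeta$. Choose rationals $\eta\in(0,1)$ and $\gamma>0$ such that the expression in (3) stays at most $-\gamma$ whenever each $a_i$ is replaced by $\eta^{e_i}a_i$ with $|e_i|\le K$.

For $n\ge K$, use the indices $(s,\tau,l)\in\mathcal T\times\{\pm1\}\times\{-n,\dots,n+K\}$, and set $z_{(s,\tau,l)}:=\tau\theta^l$. For each sign $\tau$ and each integer $m$ with $|m|\le n$, place $A$ by

$$i\mapsto(\operatorname{type}(i),\ \tau\sigma_i,\ k_i+m)$$

with weight $\eta^{|m|}\theta^{-2m}$. Let $G$ be the sum of these copies. On such a copy, $z$ restricts to $\tau\theta^m\zeta$. Therefore, at $j=(s,\tau,l)$,

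$$
z_j(Gz)_j=\sum_{i\text{ of type }s,\ |l-k_i|\le n}\eta^{|l-k_i|}a_i .
$$

This does not depend on $\tau$, so the pair is balanced.

If $K-n\le l\le n$, no term is missing from the sum, and $\big||l-k_i|-|l|\big|\le K$. Each such level $l$ thus contributes at most $-2\gamma\eta^{|l|}$ to $Cp_+-p_-$. The products on the remaining $2K$ levels have total absolute value $O(\eta^n)$. A large $n$ proves (a).

With one type, every product on the levels $K-n\le l\le n$ is at most $-\gamma\eta^{|l|}$. Hence $p_+=O(\eta^n)$. Dividing $G$ by $\gamma$ and taking $n=O(\log(1/\varepsilon))$ proves (b), with $o$ the positive index on level 0. If all $\sigma_i=1$, no copy joins indices of opposite sign. ∎

**Remark 3.2.** A $P_*(\kappa)$-matrix satisfies $p_-\le(1+4\kappa)p_+$ for all $z$; see [15]. Hence a one-type additive class is either monotone or has a handicap that grows exponentially with the dimension. Matrices with exponential handicap were first exhibited in [9].

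### 3.2. Side Constraints

Fix $r\in\{1,2\}$. A *program* $\Pi$ consists of $M\in\mathcal C$, vectors $q$ and $c\ge0$, and a system of linear *side constraints*. For $\nu\in\{1,2\}$, let $v_\nu(\Pi)$ be the minimum of

$$
f_\nu(x):=x^\top(Mx+q)+\nu\sum_ic_ix_i^r
$$

subject to $x\ge0$, $Mx+q\ge0$, and the side constraints. We call $c$ the *surcharge* and $(Mx+q)_i$ the *row* of $x_i$. All programs below are feasible.

A program without side constraints yields an instance of each model with $\mathcal X=\{x\ge0:Mx+q\ge0\}$ and

$$v_1\le\rho^*\le v_2, \tag{4}$$

whatever the budgets are:

- For (Q), take $r=1$, $\bar q=q+c$, and $\bar u=c$. Then $f_1\le\bar g\le f_2$.
- For (E), take $r=2$, $\bar M=M+\operatorname{diag}(c)$, $\bar u_{ii}=c_i$, and no other uncertainty. Then $\bar g=f_2$.
- For (F), take $r=2$, $\bar M=M$, $M^1=\operatorname{diag}(c)$, and $\bar u_1=1$. Then $\bar g=f_1$.

We say that $\Pi$ can be *replaced* by a program $\Pi'$ of a certain form if, for every $\varepsilon\in(0,1)$, such a program with

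$$v_1(\Pi')\ge v_1(\Pi)-\varepsilon,\qquad v_2(\Pi')\le v_2(\Pi)+\varepsilon$$

can be computed in time polynomial in the size of $\Pi$ and $\log(1/\varepsilon)$. A constant number of replacements is again a replacement.

**Lemma 3.3.** *Given a program with $n$ variables and $\varepsilon\in(0,1)$, one can compute in polynomial time a vector $c'\ge c$ and positive rationals $R$, $R_1$, $V\ge v_2$, and $\delta\le\varepsilon/(nR_1)$ with these properties.*

*(a) Some feasible $x^*$ with $\|x^*\|\le R$ has $f_2$-value at most $v_2+\varepsilon$ when $c$ is replaced by $c'$.*

*(b) If $x\ge0$ and $\sum_ic_i'x_i^r\le V$, then $\|x\|\le R_1$.*

*(c) If $x\ge0$, $\|x\|\le R_1$, and $x$ violates every other constraint by at most $\delta$, then $f_1(x)\ge v_1-\varepsilon$.*

*Proof.* A feasible quadratic program that is bounded below has a minimizer of polynomial encoding length [22]. This gives $R$ and $V$. Setting $c'_i:=c_i+\varepsilon/(2nR^r)$ gives (a) and (b). By Hoffman's bound, a point as in (c) lies within $H\delta$ of the feasible set, where $\log H$ is polynomially bounded [21, Chapter 10]. The Lipschitz constant of $f_1$ on $\{\|x\|\le R_1+1\}$ also has polynomial encoding length. This gives $\delta$. ∎

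Let $s\xrightarrow{\sigma}s'$ be an arc. After scaling and adding a diagonal matrix, we find in $\mathcal C$ a monotone matrix $\left[\begin{smallmatrix}b_1&\alpha\\ \sigma&b_2\end{smallmatrix}\right]$ with types $(s,s')$. Let $S\ge0$ be a matrix whose nonzero columns belong to variables $x_j$ of type $s$. Introduce a variable $y_k$ of type $s'$ for each row $k$ of $S$. Place the $2\times2$ matrix on $(x_j,y_k)$ with weight $S_{kj}$, sum up, and add a nonnegative diagonal on $y$. This gives a monotone matrix

$$
K_\sigma(S)=\begin{bmatrix}\Delta&\alpha S^\top\\ \sigma S&DI\end{bmatrix}\in\mathcal C \tag{5}
$$

with a diagonal matrix $\Delta\ge0$ and a scalar $D\ge1$.

**Lemma 3.4.** *For such an arc and such a matrix $S$, a program can be replaced by one in which either of the following changes is made.*

*(a) Side constraints of the form $\sigma(Sx-b)\ge0$ are deleted.*

*(b) Prescribed occurrences of the forms $(Sx)_k$ in the side constraints are replaced by $\sigma D(Y-y_k)$. Here $Y>0$ is a number and the $y_k$ are new variables of type $s'$.*

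*Proof.* Apply Lemma 3.3 and use the surcharge $c'$ on $x$. In both cases, the new program has variables $(x,y)$. For the bound on $v_2$, it suffices to extend $x^*$ at an additional cost of at most $\varepsilon$.

For the bound on $v_1$, it suffices to consider feasible points of the new program with $f_1$-value at most $V$. At such a point, the product of each variable with its row is nonnegative, so $\|x\|\le R_1$. We will show that the rows of $x$ differ from $Mx+q$ by at most $\delta$, and that the original side constraints hold up to $\delta$. By Lemma 3.3(c), the value of the point is then at least $v_1-2\varepsilon$. Halving $\varepsilon$ gives the claim.

(a) Add $\lambda K_\sigma(S)$ to the matrix. Give $y$ the constant term $-\lambda\sigma b$ and the surcharge $U$. The rows of $y$ are

$$\lambda\big(\sigma(Sx-b)+Dy\big),$$

and the rows of $x$ gain $\lambda(\Delta x+\alpha S^\top y)$. The point $(x^*,0)$ is feasible, at an additional cost of $\lambda x^{*\top}\Delta x^*$. Conversely, a value of at most $V$ forces $\|y\|^r\le V/U$, and feasibility gives $\sigma(Sx-b)\ge-Dy$. A small $\lambda$ and a large $U$ meet all requirements.

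(b) Add $\omega K_\sigma(S)$ to the matrix, and put no surcharge on $y$. Choose the constant terms such that the rows of $y$ are

$$\omega e,\qquad e:=\sigma Sx+D(y-Y\mathbb 1),$$

and such that the rows of $x$ gain

$$
\omega\big(\Delta x+\alpha S^\top(y-Y\mathbb 1)+\mu\mathbb 1\big),\qquad \mu:=|\alpha|\,\|S^\top\|\,\|S\|R. \tag{6}
$$

Let $Y\ge2\|S\|\max\{R,R_1\}$. Extend $x^*$ by $y:=Y\mathbb 1-\sigma Sx^*/D\ge0$. Then $e=0$, the modified side constraints hold, and (6) is nonnegative. The additional cost is at most $\omega$ times a number that does not depend on $\omega$ or $Y$.

Conversely, consider a feasible point of value at most $V$. From $e\ge0$ we get $y\ge(Y/2)\mathbb 1$. Since $y_k\,\omega e_k\le V$, it follows that $\|e\|\le2V/(\omega Y)$. Thus $\sigma D(Y-y_k)$ differs from $(Sx)_k$ by at most $2V/(\omega Y)$. If $\omega Y\ge1$, then $\|y-Y\mathbb 1\|\le\|S\|R_1+2V$, so (6) is again at most $\omega$ times a fixed number. It remains to choose $\omega$ small and then $Y$ large.

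All parameters can be chosen with polynomial encoding length. ∎

A *covering* constraint of type $s$ has the form $a^\top x\ge b$, where $a\ge0$ is supported on variables of type $s$. A *packing* constraint has the form $a^\top x\le b$ with such an $a$. An upstream type is *active* if it has an arc to an upstream type, and *passive* otherwise.

**Lemma 3.5.** *Suppose that all side constraints of a program are covering constraints of upstream types or packing constraints of active types. Then it can be replaced by a program without side constraints.*

*Proof.* Consider the packing constraints of an active type, and choose an arc from it to an upstream type $s'$. If the arc is negative, Lemma 3.4(a) deletes the constraints. If it is positive, Lemma 3.4(b) turns them into covering constraints of type $s'$.

Now consider the covering constraints of an upstream type $s$. If $s$ is the tail of a positive arc, Lemma 3.4(a) deletes them. Otherwise, take a shortest path from $s$ to such a tail. Its first arc is negative, so Lemma 3.4(b) turns them into covering constraints of the next type on the path.

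Each step treats all constraints of one type at once. The number of steps therefore depends only on $\mathcal C$. ∎

### 3.3. The Reduction

We use the following form of the PCP theorem [1, 12]. Consider 3-CNF formulas with $n$ variables, three literals per clause, and five occurrences per variable. For some $\gamma_1>0$, it is NP-hard to distinguish satisfiable formulas from *far* ones, in which every assignment violates at least $\gamma_1n$ clauses. Put $\gamma_0:=2\gamma_1/45$.

**Proposition 3.6.** *Let $\mathcal K$ be a weakly connected component of the graph induced on the upstream types. Let $(G,z)$ be a balanced pair with $G\in\mathcal C$, types in $\mathcal K$, and $p_->p_+$. Given a formula and $\varepsilon\in(0,1)$, one can compute a program without side constraints such that*

$$
\begin{aligned}
v_2&\le np_+/2+\varepsilon &&\text{if the formula is satisfiable,}\\
v_1&\ge np_+/2+\gamma_0n(p_--p_+)-\varepsilon&&\text{if it is far.}
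\end{aligned} \tag{7}
$$

*The time is polynomial in $n$, the size of $(G,z)$, and $\log(1/\varepsilon)$.*

*Proof.* Put $w:=Gz$ and $q^0:=w^--Gz^-$. For $t\in[0,1]$, let $x(t):=tz^++(1-t)z^-$. Then

$$Gx(t)+q^0=tw^++(1-t)w^-\ge0.$$

Since the pair is balanced, $(z^+)^\top w^+=(z^-)^\top w^-=p_+/2$. Moreover, $(z^+)^\top w^-+(z^-)^\top w^+=p_-$. Hence

$$
x(t)^\top\big(Gx(t)+q^0\big)=p_+/2+t(1-t)(p_--p_+). \tag{8}
$$

The matrix $G$ is not monotone, so $\mathcal K$ contains an arc. Passive types have no outgoing arc within $\mathcal K$. Thus each passive type in $\mathcal K$ has an incoming arc from an active type in $\mathcal K$, and we fix one such arc.

Take one block $(G,q^0)$ for each Boolean variable. In this block, assign index $j$ to the positive literal if $z_j>0$, and to the negative literal otherwise. For each literal $\ell$ and each active type $s\in\mathcal K$, add a variable $t^s_\ell$ of type $s$ with zero row and zero column. Set $c=0$ and impose the following side constraints.

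1. $t^s_\ell+t^s_{\neg\ell}=1$ for all $\ell$ and $s$.
2. For every clause and every $s$, the sum of $t_\ell^s$ over the literals of the clause is at least 1.
3. $t^s_\ell+t^{s'}_{\neg\ell}\ge1$ for all $\ell$, whenever the active types $s\neq s'$ are joined by an arc or have arcs to a common type of $\mathcal K$.
4. If $j$ is assigned to $\ell$ and has the active type $s$, then $x_j+|z_j|t^s_{\neg\ell}=|z_j|$.
5. If $j$ is assigned to $\ell$ and has a passive type whose fixed arc starts in $s$, then $x_j+|z_j|t^s_{\neg\ell}\ge|z_j|$.

The pairs in 3 connect all active types of $\mathcal K$. By 1 and 3, the value $t_\ell^s$ therefore does not depend on $s$. Write $t_i$ for the value of the positive literal of variable $i$.

By 4 and 5, block $i$ equals $x(t_i)$ on the active indices and is at least $x(t_i)$ on the passive ones. A passive column of $G$ vanishes off the diagonal, and its diagonal entry is nonnegative. So the best choice for the block is $x(t_i)$ itself. By (8), the program has the value

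$$
v_1=v_2=np_+/2+(p_--p_+)\min\sum_it_i(1-t_i),
$$

where the minimum is over all $t\in[0,1]^n$ that satisfy 2. The point $t=\mathbb 1/2$ is feasible.

For a satisfiable formula, the minimum is 0. For a far formula, round a feasible $t$ to a nearest assignment. Every clause has a literal of value at least $1/3$, so every violated clause contains a variable with $t_i\in[1/3,2/3]$. There are at least $\gamma_1n/5$ such variables, and each contributes at least $2/9$. The minimum is thus at least $\gamma_0n$.

It remains to remove the side constraints. Those in 1, 2, and 4 are covering and packing constraints of active types. Those in 3 and 5 mix two types, but their terms can be moved along an arc $s\xrightarrow{\sigma}s''$ in $\mathcal K$:

- If $\sigma=-1$, Lemma 3.4(b) replaces $t_\ell^s$ by $D(y-Y)$.
- If $\sigma=1$, we first write $t_\ell^s=1-t^s_{\neg\ell}$. Lemma 3.4(b) then replaces this by $1+D(y-Y)$.

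In both cases, the new variable has type $s''$ and a positive coefficient. After a constant number of such steps, 3 and 5 consist of covering constraints of upstream types. Lemma 3.5 completes the proof. ∎

## 4. Γ-Uncertainty in q

For $v\ge0$, let $T_\Gamma(v)$ be the sum of the $\Gamma$ largest entries of $v$. Put $q:=\bar q-\bar u$. In model (Q), we have $\mathcal X=\{x\ge0:Mx+q\ge0\}$ and

$$
\bar g(x)=x^\top(Mx+q)+\psi(x),\qquad \psi(x):=\bar u^\top x+T_\Gamma\big((\bar u_ix_i)_i\big).
$$

The function $\psi$ is convex, nondecreasing, and representable by a linear program of polynomial size [4]. We need the following version of the argument in [8].

**Lemma 4.1.** *Let $\phi_1,\dots,\phi_n$ be continuous on $\mathbb R^n_{\ge0}$, with $\phi_i$ nonincreasing in $x_j$ for $j\ne i$. Suppose that $X=\{x\ge0:\phi(x)\ge0\}$ is nonempty. Then the minimizer $x^*$ of $\mathbb 1^\top x$ over $X$ is the least element of $X$, and $x_i^*\phi_i(x^*)=0$ for all $i$.*

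*Proof.* If $x,x'\in X$ and $x_i\le x_i'$, then $\phi_i(\min\{x,x'\})\ge\phi_i(x)\ge0$. So $X$ is closed under componentwise minima, and $x^*$ is its least element. If both $x_i^*$ and $\phi_i(x^*)$ were positive, a small decrease of $x_i^*$ would preserve feasibility. ∎

*Proof of Theorem 2.2.* We begin with the algorithms. Let $d$ have entries in $[1/\alpha,1]$ and make $D_dM_{11}$ monotone. In case 1, take $d=\mathbb 1$ and $\alpha=1$. Split $x=(x_1,x_2)$ as in (2), and minimize the convex function

$$
\tilde g(x):=x_1^\top D_d(M_{11}x_1+q_1)+\psi(x)
$$

over $\mathcal X$. For rational $d$, this is a convex quadratic program and can be solved exactly in polynomial time [16]. Since $\tilde g\le\bar g$ on $\mathcal X$, the minimum is at most $\rho^*$.

Keep the block $x_1$ of a minimizer. Replace its block $x_2$ by the least element of

$$\{x_2\ge0:M_{22}x_2+M_{21}x_1+q_2\ge0\},$$

which is found by a linear program. This leaves the upstream rows unchanged and does not increase $\psi$. By Lemma 4.1, all downstream products vanish. The resulting point $x\in\mathcal X$ therefore satisfies

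$$\bar g(x)=x_1^\top(M_{11}x_1+q_1)+\psi(x)\le\alpha\,\tilde g(x)\le\alpha\rho^*.$$

In case 2, $d$ may be irrational. We then take $\alpha>1$ rational and look for weights $d'$ with entries in $[1/\alpha,1]$ such that $D_{d'}M_{11}+\varepsilon'I$ is monotone. These weights form a convex set that contains a cube whose side length has polynomial encoding length. The ellipsoid method finds a rational one [13]. We use $d'$ and add $\varepsilon'\|x_1\|_2^2$ to $\tilde g$. By [22], Problem (1) has a minimizer with $\|x\|\le R$ for a computable $R$ of polynomial encoding length. The additional error is at most $\alpha\varepsilon'nR^2$, which is at most $\varepsilon$ for a suitable $\varepsilon'$.

We turn to the lower bounds. The matrices $M_{11}$ are block diagonal with respect to the components of the graph on the upstream types. Suppose that no weights in $[1,C]$ make all $M_{11}$ monotone. Then the same holds for the restriction of $\mathcal C$ to some component $\mathcal K$. Lemma 3.1(a) provides a fixed balanced pair on $\mathcal K$ with $p_->Cp_+$. By Proposition 3.6 and (4), approximation within any constant below

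$$1+2\gamma_0\,(p_--p_+)/p_+$$

is NP-hard; we read this as $\infty$ if $p_+=0$. The bound exceeds $1+2\gamma_0(C-1)$. In case 2 we take $C=1$, and in case 3 we may take any $C$. ∎

With one type, the bound becomes much stronger, and it holds in all three models.

**Theorem 4.2.** *Let $\mathcal C$ have one type and be neither monotone nor a Z-class. Then (Q), (E), and (F) are hard in the sense of Theorem 2.3.*

*Proof.* The type has a positive loop and is therefore upstream. For a formula with $n$ variables, apply Lemma 3.1(b) and Proposition 3.6 with $\varepsilon=2^{-n}$. Then $p_+\le2^{-n}$ and $p_-\ge1$. By (4) and (7), we obtain an instance of size polynomial in $n$ with $\rho^*\le(n+1)2^{-n}$ in the satisfiable case. In the far case, $\rho^*\ge1$ for large $n$. ∎

Together with Theorem 2.2, this proves column (Q) of Theorem 2.3.

**Remark 4.3.** For (Q), inequality (4) only requires that $\mathcal U$ lie in the box and contain the points $\pm\bar u_ie_i$. The lower bounds thus also hold for weighted $\ell_1$-balls and axis-parallel ellipsoids.

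## 5. Γ-Uncertainty in M

In this section, $\mathcal C$ has one type. In view of Theorem 4.2, only monotone classes and Z-classes remain.

### 5.1. Entrywise Uncertainty

**Theorem 5.1.** *In model (E), Problem (1) is solved by one linear program if $\bar M$ is a Z-matrix. It has a 2-approximation if $\bar M$ is monotone.*

*Proof.* Put $\beta_i(x):=T_{\Gamma_i}((\bar u_{ij}x_j)_j)$ and $\phi_i(x):=(\bar Mx+q)_i-\beta_i(x)$. Then $\mathcal X=\{x\ge0:\phi(x)\ge0\}$ and

$$
\bar g(x)=\sum_ix_i\phi_i(x)+2\sum_ix_i\beta_i(x).
$$

If $\bar M$ is a Z-matrix, Lemma 4.1 applies. The least element of $\mathcal X$ makes the first sum zero. It also minimizes the second sum, which is nondecreasing in $x$. It is therefore optimal.

For monotone $\bar M$, minimize the nominal gap $g_0(x):=x^\top(\bar Mx+q)$ over $\mathcal X$. This is a convex quadratic program. For $x\in\mathcal X$, the gaps at $u$ and $-u$ are nonnegative and add up to $2g_0(x)$. Hence $g_0\le\bar g\le2g_0$ on $\mathcal X$. ∎

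Symmetry of the uncertainty set is used in a similar way in [3]. The next theorem shows that a single positive off-diagonal entry makes the factor 2 optimal. The use of two-prover games for quadratic programs goes back to [2].

**Theorem 5.2.** *If $\mathcal C$ is not a Z-class, then (E) over $\mathcal C$ is NP-hard to approximate within any constant below 2.*

*Proof.* Fix a rational $\eta\in(0,1/4)$. A label cover instance consists of a biregular bipartite graph with sides $V_1$ and $V_2$, finite label sets, and a map $\pi_{ij}$ for each edge $ij$. Labels $a$ of $i\in V_1$ and $b$ of $j\in V_2$ satisfy the edge if $\pi_{ij}(a)=b$. By [1, 19, 12], it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies a fraction less than $\eta^4/2$.

Take nonnegative variables $v=(x_{ia},x'_{ia},s_{jb})$. Impose the covering constraints

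$$
\sum_ax_{ia}\ge1\quad(i\in V_1),\qquad x'_{ia}+s_{j,\pi_{ij}(a)}\ge1\quad(\text{all edges } ij\text{ and labels }a),
$$

and write them as $Sv\ge\mathbb 1$. Let

$$
f(v):=\frac1{|V_1|}\sum_{i,a}x_{ia}(1+x'_{ia})+\frac{\eta}{|V_2|}\sum_{j,b}s_{jb}.
$$

A labeling that satisfies all edges gives a binary feasible point with $f=1+\eta$. To see this, let $x$ and $s$ be its indicator vectors and put $x'=\mathbb 1-x$.

Conversely, suppose that a feasible $v$ has $f(v)<2-2\eta$. Call $i$ *good* if $x'_{ia}\le1-\eta$ for some $a$, and give it such a label. The sum $\sum_ax_{ia}(1+x'_{ia})$ is at least 1 for every $i$, and at least $2-\eta$ if $i$ is not good. So the fraction of good vertices exceeds $\eta$.

Let $L_j:=\{b:s_{jb}\ge\eta\}$. The average size of these lists is at most $2/\eta^2$. If $ij$ is an edge and $i$ is good, the image of its label under $\pi_{ij}$ lies in $L_j$. Label each $j$ with a nonempty list by a uniformly random element of $L_j$. By biregularity and the Cauchy–Schwarz inequality, the expected fraction of satisfied edges is at least $\eta^2/(2/\eta^2)=\eta^4/2$. Thus $f\ge2-2\eta$ on the feasible set of every negative instance.

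Now build the robust instance on the variables $(v,y)$. Take $\bar M:=\lambda K_1(S)$ from (5), with $0<\lambda\le1/D$. Let $q$ consist of the linear coefficients of $f$ on $v$ and of $-\lambda\mathbb 1$ on $y$. The entry in row $x_{ia}$ and column $x'_{ia}$ has radius $1/|V_1|$. The diagonal entries of $y$ have radius 1. All other entries are certain.

For a positive instance, the binary point with $y=0$ lies in $\mathcal X$ and has $\bar g\le1+\eta+\lambda\operatorname{tr}\Delta$.

For a negative instance, let $(v,y)\in\mathcal X$. The smallest realizations of the rows of $y$ give

$$\lambda(Sv-\mathbb 1)+(\lambda D-1)y\ge0,$$

so $Sv\ge\mathbb 1$. Now set all uncertain entries to their largest values. Since $\bar M$ is monotone,

$$\bar g\ge f(v)+\sum_k(y_k^2-\lambda y_k)\ge2-2\eta-m\lambda^2/4,$$

where $m$ is the number of rows of $S$. For small $\lambda$, we have separated $\rho^*\le1+2\eta$ from $\rho^*\ge2-3\eta$. ∎

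### 5.2. Factor Uncertainty

For monotone classes, (F) has the convex counterpart of [18, Theorem 4.2]. We show that monotonicity cannot be weakened, not even for Z-matrices. A Z-class has no positive arc, so Lemma 3.5 does not apply. A second factor takes over the role of such an arc.

**Theorem 5.3.** *Let $\mathcal C$ be a non-monotone Z-class. Then (F) over $\mathcal C$ is hard in the sense of Theorem 2.3, already with two factors.*

*Proof.* The class contains a non-diagonal matrix, so its type has a negative loop. Take $r=2$ and the pair from Lemma 3.1(b). Write down the program in the proof of Proposition 3.6, treating the single type as active. Its value is as computed there, and it has only covering and packing constraints.

Lemma 3.4(a) deletes the packing constraints. Lemma 3.4(b) turns the covering constraints into lower bounds on single variables. We arrive at a program $\Pi$ that satisfies (7) and whose side constraints are

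$$x_j\ge b_j\quad(j\in J),\qquad b_j\ge0.$$

Apply Lemma 3.3 to $\Pi$. Let $W\ge1$ bound $\|Mx+q\|$ for $\|x\|\le R_1$, and put $\Omega:=W/\delta$.

Apply Lemma 3.1(b) once more, with accuracy $\varepsilon/(\Omega|J|R^2)$, and keep only the positive indices. This gives $G'\in\mathcal C$ and $h>0$ with $h_o=1$ and $(G'h)_o\le-1$. Define

$$H:=\Omega\Big(G'+\operatorname{diag}\big((G'h)_i^-/h_i\big)\Big)\in\mathcal C.$$

Then $H$ is a Z-matrix with

$$
Hh\ge0,\qquad (Hh)_o=0,\qquad H_{oo}\ge\Omega,\qquad h^\top Hh\le\frac{\varepsilon}{|J|R^2}.
$$

For each $j\in J$, introduce a vector $y^j$ indexed like $h$. Its coordinate $o$ is $x_j$, and its other coordinates are new variables. The nominal rows are $Mx+q$ for $x$ and $\lambda(y^j_i-b_jh_i)$ for the new variables. The first factor is $\operatorname{diag}(c')$ on $x$. The second is the sum of the copies of $H$ placed on the vectors $y^j$. Let $\bar u_1=\bar u_2=1$.

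Extend $x^*$ by $y^j:=x_j^*h$. All nominal rows are nonnegative, and both factors add nonnegative terms to the rows. So the point lies in $\mathcal X$. For small $\lambda$, its worst-case gap is at most

$$v_2+\varepsilon+|J|R^2\big(\lambda\|h\|_2^2+h^\top Hh\big)\le v_2+3\varepsilon.$$

Conversely, consider a point of $\mathcal X$ with $\bar g\le V$. The nominal rows give $Mx+q\ge0$ and $y_i^j\ge b_jh_i$ for $i\neq o$. The scenario $u=(1,0)$ gives $f_1(x)\le\bar g$ and $\sum_ic_i'x_i^2\le V$, so $\|x\|\le R_1$. In the scenario $u=(0,1)$, the row of $x_j$ yields

$$
0\le(Mx+q)_j+(Hy^j)_o\le W+H_{oo}(x_j-b_j).
$$

Here we used that $H$ is a Z-matrix with $(Hh)_o=0$. Hence $x_j\ge b_j-\delta$ for all $j\in J$, and Lemma 3.3(c) gives $\bar g\ge v_1-\varepsilon$.

We have shown that $v_1-\varepsilon\le\rho^*\le v_2+3\varepsilon$. The claim follows as in Theorem 4.2. ∎

This completes the proof of Theorem 2.3.

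## 6. Γ-Uncertainty in q and M

**Corollary 6.1.** *For additive classes with one type, columns (E) and (F) of Theorem 2.3 remain valid if $q$ is also uncertain as in (Q), independently of $M$.*

*Proof.* The lower bounds follow by taking $\bar u=0$ for the vector. In the Z-matrix part of Theorem 5.1, we replace $q$ by $\bar q-\bar u$ and add the nondecreasing function $\psi$ to $\bar g$. The least element remains optimal. The 2-approximation only uses that $\mathcal U=-\mathcal U$. Monotone factor uncertainty is treated in [18, Section 5.1]. ∎

## 7. Conclusion

We determined the additive classes over which Γ-robust LCPs with uncertain $q$ can be solved in polynomial time, and those over which they can be approximated within a constant. For one type of variable, we did the same for both models of uncertain $M$. Two consequences concern the counterparts in [18]. The nonconvex entrywise counterpart is easy for Z-matrices and has threshold 2 for all other monotone classes. The monotonicity assumption in the factor model is necessary unless $\mathsf P=\mathsf{NP}$. In the hard cases, the reductions also rule out any polynomial-time criterion for the existence of $\rho$-robust solutions, under the same assumption.

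Several questions remain. We have not classified uncertainty in $M$ for several types, and we have not determined the best constant in case 2 of Theorem 2.2. Our lower bounds use binary-encoded data and uncertainty radii of very different magnitudes. They therefore do not cover the unweighted $\ell_1$-ball for $q$. Finally, classes with negative diagonal entries and classes that are not closed under addition lie outside the classification.
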